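\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}
  \item[({\bf A\arabic{hypA}})]}{\end{itemize}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large \textbf{A Short Proof of the Gradient Bias Bound for ABC Approximations of Hidden Markov Models}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the approximate Bayesian computation (ABC) approximation, with tolerance $\epsilon>0$, of a hidden Markov model (HMM). Ehrlich, Jasra and Kantas showed that, for $n$ observations, it changes the gradient of the log-likelihood by at most $\mathcal{O}(n\epsilon)$. We give a short, self-contained proof of their theorem, with an explicit constant. When the exact and ABC observation densities are joined by a line segment, the bias becomes the integral of a mixed second derivative. We bound that derivative by differentiating the forward recursion on the logarithmic scale, using one elementary lemma and no result from filter stability theory. A few more lines give the time-uniform bound on the bias of the filter derivative.
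\end{abstract}

\section{Introduction}

A hidden Markov model consists of an unobserved Markov chain $\{X_n\}_{n\geq 0}$ in $\mathsf{X}\subseteq\mathbb{R}^{d_x}$ and observations $\{Y_n\}_{n\geq 1}$ in $\mathsf{Y}\subseteq\mathbb{R}^{d_y}$; see \cite{cappe}. The chain has initial law $\mu_\theta$ and transition density $f_\theta(x_n|x_{n-1})$. Given the chain, the observations are independent with densities $g_\theta(y_n|x_n)$. If $g_\theta$ can be simulated but not evaluated, one may estimate the static parameter $\theta$ from an ABC approximation \cite{dean,jasra}, which averages $g_\theta$ over a ball of radius $\epsilon$ around each observation. Since the likelihood is often maximized by gradient ascent, one wants to know how far this moves the gradient of the log-likelihood.

The main theorem of Ehrlich, Jasra and Kantas \cite[Theorem 2.1]{ejk} bounds the displacement by a multiple of $n\epsilon$; they note that such an estimate also occurs in \cite{dean}. Their proof first controls the bias of the filter derivative. This takes a nested telescoping sum, several forgetting estimates from \cite{tadic} and one-step perturbation bounds for signed measures. The outcome is then combined with the bound of \cite{jasra} on the bias of the filter.

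The shortest alternative that we know of writes the gradient as a smoothed additive functional, by Fisher's identity, and invokes an $\mathcal{O}(n\epsilon)$ bound for such functionals. Bounds of this kind are given in \cite[Theorem 2.1]{martin}, \cite[Theorem 4.10]{gloaguen} and \cite[Proposition 3.1]{chagneux}. The work then lies in the quoted bound. In \cite{chagneux}, for instance, the effect of the error made at each time on each term of the functional is shown to decay geometrically in both time directions, and the effects are summed over all pairs of times.

In this article we avoid comparing two filters or two smoothers. We place both HMMs in one family, indexed by $t\in[0,1]$, and differentiate a single recursion. We use this to:
\begin{enumerate}
\item Prove the theorem of \cite{ejk} in full, by inductions that involve only consecutive times.
\item Recover, as by-products, the bounds of \cite{ejk} for the log-likelihood and the filter derivative.
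\end{enumerate}

The tools are classical. The two differentiation formulae are the identities of Fisher and Louis \cite{louis}. They are applied recursively in \cite{cm,poy} to compute the score and observed information, and are combined with mixing in \cite{dmr} to study these quantities asymptotically. Our lemma is Doeblin's contraction argument for the backward kernel; see \cite{cappe}, and \cite{dds} for the use of this kernel with filter derivatives. Integrating along a path of models is the idea behind path sampling \cite{gelman}. Finally, \cite[Section 3.2]{dean} raises the possibility of treating $\epsilon$ as an extra parameter, and sets it aside for lack of regularity in $\epsilon$. Our contribution is the observation that, with the interpolation weight $t$ as the extra parameter, these tools give the theorem directly.

Section \ref{sec:model} contains the setting and the statements, and Section \ref{sec:summ} a summary. The proofs are in the appendices; that of the main theorem consists of Appendices \ref{app:not} and \ref{app:grad}.

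\section{Model and Approximation}\label{sec:model}

\subsection{Model}

The observations $y_1,y_2,\dots$ are fixed and arbitrary. As in \cite{ejk}, $\mathsf{X}$ is compact and $\theta$ is scalar, ranging over an interval $\Theta$; for a vector parameter the results apply to each partial derivative. We write $\nabla$ for the derivative in $\theta$. The likelihood is
\begin{equation}\label{eq:like}
p_\theta(y_{1:n})=\int_{\mathsf{X}^{n+1}}\mu_\theta(dx_0)\prod_{k=1}^n g_\theta(y_k|x_k)f_\theta(x_k|x_{k-1})\,dx_{1:n}.
\end{equation}

Let $\mathcal{P}(\mathsf{X})$ and $\mathcal{M}(\mathsf{X})$ be the sets of probability measures and of finite signed measures on $\mathsf{X}$, with the total variation norm $\|\nu\|=|\nu|(\mathsf{X})$. The derivative of $\mu_\theta$ is $\widetilde{\mu}_\theta\in\mathcal{M}(\mathsf{X})$. By the product rule, gradients at $\theta$ depend on the initial law only through the pair $(\mu_\theta,\widetilde{\mu}_\theta)$. They make sense for any such pair: use the parameter $\theta+s$ and the initial measure $\mu_\theta+s\widetilde{\mu}_\theta$, and differentiate at $s=0$.

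\subsection{ABC Approximation}

Given sets $A_{\epsilon,y_k}\subseteq\mathsf{Y}$ of positive and finite volume, put
\begin{equation}\label{eq:geps}
g_{\theta,\epsilon}(y_k|x)=\frac{\int_{A_{\epsilon,y_k}}g_\theta(u|x)\,du}{\int_{A_{\epsilon,y_k}}du}.
\end{equation}
The ABC likelihood $p_{\theta,\epsilon}(y_{1:n})$ is \eqref{eq:like} with $g_{\theta,\epsilon}$ in place of $g_\theta$.

\subsection{Result}

Below, $|\cdot|$ is the $\mathbb{L}_1$-norm, $L<\infty$ and $0<\underline{C}<\overline{C}<\infty$ are constants, and each condition is required for all $x,x'\in\mathsf{X}$, $y,y'\in\mathsf{Y}$ and $\theta\in\Theta$.

\begin{hypA}
\emph{Lipschitz likelihood.} $|g_\theta(y|x)-g_\theta(y'|x)|\leq L|y-y'|$.
\end{hypA}
\begin{hypA}
\emph{Acceptance region.} $A_{\epsilon,y}=\{u\in\mathsf{Y}:|y-u|<\epsilon\}$.
\end{hypA}
\begin{hypA}
\emph{Bounded densities.} $f_\theta(x'|x)$ and $g_\theta(y|x)$ lie in $[\underline{C},\overline{C}]$.
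\end{hypA}
\begin{hypA}
\emph{Lipschitz gradient.} $f_\theta(x'|x)$ and $g_\theta(y|x)$ are differentiable in $\theta$, and
$|\nabla g_\theta(y|x)-\nabla g_\theta(y'|x)|\leq L|y-y'|$.
\end{hypA}
\begin{hypA}
\emph{Bounded gradients.} $|\nabla f_\theta(x'|x)|\leq\overline{C}$ and $|\nabla g_\theta(y|x)|\leq\overline{C}$.
\end{hypA}

Set $\kappa=\overline{C}/\underline{C}$. We start with the log-likelihood itself \cite[Proposition 2.1]{ejk}, which is treated in Appendix \ref{app:ll}.

\begin{prop}\label{prop:ll}
Under (A1-3), for all $n\geq1$, $\mu_\theta\in\mathcal{P}(\mathsf{X})$, $\epsilon>0$ and $\theta\in\Theta$,
$$
|\log p_\theta(y_{1:n})-\log p_{\theta,\epsilon}(y_{1:n})|\leq \frac{L}{\underline{C}}\,n\epsilon .
$$
\end{prop}

The main result is \cite[Theorem 2.1]{ejk}, with the constant made explicit. It is proved in Appendix \ref{app:grad}.

\begin{theorem}\label{theo:main}
Under (A1-5), for all $n\geq1$, $\mu_\theta\in\mathcal{P}(\mathsf{X})$, $\widetilde{\mu}_\theta\in\mathcal{M}(\mathsf{X})$, $\epsilon>0$ and $\theta\in\Theta$,
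$$
|\nabla\log p_\theta(y_{1:n})-\nabla\log p_{\theta,\epsilon}(y_{1:n})|
\leq \frac{3\kappa^3L}{\underline{C}}\,n\epsilon\,(2+\|\widetilde{\mu}_\theta\|).
$$
\end{theorem}

\begin{rem}
Assumptions (A1-4) are those of \cite{ejk}. As printed there, (A5) places the gradients themselves in $[\underline{C},\overline{C}]$. That condition implies ours, but it cannot hold literally, because $\int\nabla f_\theta(x'|x)\,dx'=0$. We therefore work with the weaker bound on absolute values, which we take to be the intended one.
\end{rem}

\begin{rem}
In this form the assumptions can be met, and the order $n\epsilon$ is attained. Take $\mathsf{X}=[0,1]$, $f_\theta\equiv1$, $\widetilde{\mu}_\theta=0$, $\mathsf{Y}=[-1,1]$ and $g_\theta(y|x)=\frac12+\theta(|y|-\frac12)$ for $|\theta|<\frac12$. If every $y_k$ is $0$ and $\epsilon\leq1$, then $g_{\theta,\epsilon}(y_k|x)=\frac12+\frac{\theta}{2}(\epsilon-1)$. At $\theta=0$ the exact and ABC gradients are $-n$ and $-n+n\epsilon$.
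\end{rem}

\begin{rem}
The argument in \cite{ejk} also bounds, uniformly in $n$, the bias of the filter derivative and of $\nabla\log p_\theta(y_n|y_{1:n-1})$. We need neither bound for Theorem \ref{theo:main}, but both follow from its proof; see Theorem \ref{theo:filter}.
\end{rem}

\section{Summary}\label{sec:summ}

The ABC bias of the gradient is the integral of a mixed second derivative of the log-likelihood of an interpolating HMM. Each step of the forward recursion adds a local term and a covariance to this derivative. Both are $\mathcal{O}(\epsilon)$: the first derivatives may grow with $n$, but their oscillations do not, and the oscillations control the covariance. The form of the approximation enters only through \eqref{eq:gbounds} below, so the proof covers any perturbation of $g_\theta$ with those properties. Like \cite{ejk}, it relies on the strong mixing condition in (A3).

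\appendix

\section{Notations}\label{app:not}

For a bounded function $u$ on $\mathsf{X}$, let $\|u\|_\infty=\sup|u|$ and $\osc(u)=\sup u-\inf u$. For $\pi\in\mathcal{P}(\mathsf{X})$, let $\pi(u)=\int u\,d\pi$. Since $u$ is within $\osc(u)/2$ of a constant, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cov}
|\Cov_\pi(u,u')|\leq\tfrac14\osc(u)\osc(u').
\end{equation}

\paragraph{The interpolating HMM.}
Fix $\epsilon>0$. For $t\in[0,1]$ put
$$
g_k^t(x)=(1-t)\,g_\theta(y_k|x)+t\,g_{\theta,\epsilon}(y_k|x).
$$
We write $\partial$ for the derivative in $t$, and $D$ for either $\partial$ or $\nabla$. The average in \eqref{eq:geps} is over points within $\epsilon$ of $y_k$, with weights free of $\theta$. Hence (A3), (A1), (A5) and (A4) give, respectively,
\begin{equation}\label{eq:gbounds}
\underline{C}\leq g_k^t\leq\overline{C},\qquad |\partial g_k^t|\leq L\epsilon,\qquad
|\nabla g_k^t|\leq\overline{C},\qquad |\partial\nabla g_k^t|\leq L\epsilon .
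\end{equation}
The density $m(x)=\int f_\theta(x|z)\mu_\theta(dz)$ of $X_1$ lies in $[\underline{C},\overline{C}]$, and $|\nabla m|\leq\overline{C}(1+\|\widetilde{\mu}_\theta\|)$ by the product rule. Define
$$
h_1(x)=\log[g_1^t(x)m(x)],\qquad h_k(x,z)=\log[g_k^t(x)f_\theta(x|z)]\quad(k\geq2).
$$
With $a=\kappa(2+\|\widetilde{\mu}_\theta\|)$ and $b=L\epsilon/\underline{C}$, we then have, for all $k\geq1$,
\begin{equation}\label{eq:hbounds}
|\nabla h_k|\leq a,\qquad|\partial h_k|\leq b,\qquad
|\partial\nabla h_k|=\bigg|\frac{\partial\nabla g_k^t}{g_k^t}-\frac{\partial g_k^t\,\nabla g_k^t}{(g_k^t)^2}\bigg|\leq(1+\kappa)b\leq ab .
\end{equation}

\paragraph{The forward recursion.}
In the HMM with observation densities $g_k^t$, let $v_k(x)$ be the logarithm of the joint density of $(X_k,Y_{1:k})$ at $(x,y_{1:k})$, and let $\ell_k$ be the log-likelihood. That is, $v_1=h_1$ and
\begin{equation}\label{eq:forward}
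v_k(x)=\log\int_{\mathsf{X}}e^{v_{k-1}(z)+h_k(x,z)}dz\quad(k\geq2),\qquad
\ell_k=\log\int_{\mathsf{X}}e^{v_k(z)}dz\quad(k\geq1).
\end{equation}
Thus $\ell_n$ equals $\log p_\theta(y_{1:n})$ at $t=0$ and $\log p_{\theta,\epsilon}(y_{1:n})$ at $t=1$. Normalizing the two integrands in \eqref{eq:forward} gives the backward kernel and the filter:
\begin{equation}\label{eq:backward}
B_k(x,dz)=\frac{f_\theta(x|z)F_{k-1}(dz)}{\int f_\theta(x|z')F_{k-1}(dz')},\qquad
F_k(dz)=e^{v_k(z)-\ell_k}dz .
\end{equation}
Means and covariances under $B_k$ are taken in $z$, with $x$ fixed.

\paragraph{Its derivatives.}
If $V=\log\int e^{H(z)}dz$ and $\pi(dz)=e^{H(z)-V}dz$, then $DV=\pi(DH)$. Consequently $\partial e^{H-V}=(\partial H-\pi(\partial H))e^{H-V}$, and so $\partial\nabla V=\pi(\partial\nabla H)+\Cov_\pi(\partial H,\nabla H)$. For the two integrals in \eqref{eq:forward}, these identities read
\begin{align}
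Dv_k&=B_k(Dv_{k-1}+Dh_k),\label{eq:first}\\
\partial\nabla v_k&=B_k(\partial\nabla v_{k-1}+\partial\nabla h_k)
+\Cov_{B_k}(\partial v_{k-1},\nabla v_{k-1}+\nabla h_k),\label{eq:second}\\
D\ell_k&=F_k(Dv_k),\qquad
\partial\nabla\ell_k=F_k(\partial\nabla v_k)+\Cov_{F_k}(\partial v_k,\nabla v_k).\label{eq:ell}
\end{align}
The term $\partial h_k$ drops out of the covariance in \eqref{eq:second} because it does not depend on $z$.

Differentiation under the integrals is justified by dominated convergence. Indeed, $\mathsf{X}$ has finite volume and, by induction on $k$, each integrand in \eqref{eq:forward} is a polynomial in $t$ whose coefficients and their difference quotients at $\theta$ are bounded uniformly in $x,z$. Each integrand is also bounded away from zero for $t\in[0,1]$ and parameters near $\theta$.

\section{Bias of the Log-Likelihood}\label{app:ll}

\begin{proof}[Proof of Proposition \ref{prop:ll}]
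The bound $|\partial h_k|\leq b$ uses only (A1-3). By \eqref{eq:first}, $\|\partial v_k\|_\infty\leq\|\partial v_{k-1}\|_\infty+b$, so $|\partial\ell_n|\leq nb$ by \eqref{eq:ell}. Now integrate over $t\in[0,1]$.
\end{proof}

\section{Bias of the Gradient of the Log-Likelihood}\label{app:grad}

\begin{proof}[Proof of Theorem \ref{theo:main}]
By \eqref{eq:hbounds} and \eqref{eq:first}, Lemma \ref{lem:osc} below applies to $\nabla v_k$ with $M=a$ and to $\partial v_k$ with $M=b$. Hence, for all $k\geq1$,
\begin{equation}\label{eq:osc}
\osc(\nabla v_k)\leq2\kappa a,\qquad\osc(\partial v_k)\leq2\kappa b .
\end{equation}
By \eqref{eq:cov}, the covariance in \eqref{eq:ell} is at most $\kappa^2ab$ in absolute value, and the one in \eqref{eq:second} is at most $\frac14(2\kappa b)(2\kappa a+2a)\leq2\kappa^2ab$. As $|\partial\nabla h_k|\leq ab$, equation \eqref{eq:second} yields
\begin{equation}\label{eq:step}
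\|\partial\nabla v_k-B_k(\partial\nabla v_{k-1})\|_\infty\leq3\kappa^2ab\qquad(k\geq2).
\end{equation}
A Markov kernel does not increase the supremum norm, so $\|\partial\nabla v_n\|_\infty\leq ab+3(n-1)\kappa^2ab$. Then \eqref{eq:ell} gives $|\partial\nabla\ell_n|\leq3n\kappa^2ab$ for every $t\in[0,1]$, and therefore
$$
|\nabla\log p_{\theta,\epsilon}(y_{1:n})-\nabla\log p_\theta(y_{1:n})|
=\bigg|\int_0^1\partial\nabla\ell_n\,dt\bigg|
\leq3n\kappa^2ab=\frac{3\kappa^3L}{\underline{C}}\,n\epsilon\,(2+\|\widetilde{\mu}_\theta\|).
$$
\end{proof}

\subsection{Technical Result}

\begin{lem}\label{lem:osc}
Suppose that (A3) holds. Let $u_1,u_2,\dots$ be measurable functions on $\mathsf{X}$ with $\|u_1\|_\infty\leq M$ and $\|u_k-B_k(u_{k-1})\|_\infty\leq M$ for $k\geq2$. Then $\osc(u_k)\leq2\kappa M$ for all $k\geq1$.
\end{lem}

\begin{proof}
By \eqref{eq:backward} and (A3), $B_k(x,\cdot)\geq\kappa^{-1}F_{k-1}$. So $B_k(x,\cdot)$ is the sum of a measure that does not depend on $x$ and a non-negative measure of mass $1-\kappa^{-1}$. It follows that
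$$
\osc(u_k)\leq(1-\kappa^{-1})\osc(u_{k-1})+2M .
$$
Since $\osc(u_1)\leq2M\leq 2\kappa M$, the claim follows by induction.
\end{proof}

\section{Bias of the Gradient of the Filter}\label{app:filter}

Let $\widetilde{F}_\theta^n$ and $\widetilde{F}_{\theta,\epsilon}^n$ be the exact and ABC filter derivatives, that is, the signed measures with density $\nabla e^{v_n-\ell_n}$ at $t=0$ and at $t=1$. The first bound below is \cite[Theorem D.1]{ejk}.

\begin{theorem}\label{theo:filter}
In the setting of Theorem \ref{theo:main}, each of
$$
\|\widetilde{F}_\theta^n-\widetilde{F}_{\theta,\epsilon}^n\|\qquad\text{and}\qquad
|\nabla\log p_\theta(y_n|y_{1:n-1})-\nabla\log p_{\theta,\epsilon}(y_n|y_{1:n-1})|
$$
is at most $11\kappa^4(L/\underline{C})\,\epsilon\,(2+\|\widetilde{\mu}_\theta\|)$.
\end{theorem}

\begin{proof}
The stated bound equals $11\kappa^3ab$. By \eqref{eq:step}, Lemma \ref{lem:osc} also applies to $\partial\nabla v_k$, and gives $\osc(\partial\nabla v_k)\leq6\kappa^3ab$. Put $w=v_n-\ell_n$. From \eqref{eq:ell} and \eqref{eq:osc},
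$$
|\nabla w|\leq2\kappa a,\qquad|\partial w|\leq2\kappa b,\qquad|\partial\nabla w|\leq(6\kappa^3+\kappa^2)ab .
$$
Hence $|\partial\nabla e^w|=|\partial\nabla w+\partial w\,\nabla w|\,e^w\leq11\kappa^3ab\,e^w$. Since $e^w$ is a probability density, integrating over $\mathsf{X}$ and over $t$ proves the first bound.

For the second, the case $n=1$ follows from Theorem \ref{theo:main}. For $n\geq2$, \eqref{eq:ell} shows that $\partial\nabla(\ell_n-\ell_{n-1})$ is the sum of
$$
F_n\big(\partial\nabla v_n-B_n(\partial\nabla v_{n-1})\big),\qquad
F_n\big(B_n(\partial\nabla v_{n-1})\big)-F_{n-1}(\partial\nabla v_{n-1}),
$$
and a difference of two covariances. In absolute value these three terms are at most $3\kappa^2ab$, $\osc(\partial\nabla v_{n-1})\leq6\kappa^3ab$ and $2\kappa^2ab$. Integrating over $t$ completes the proof.
\end{proof}

\end{document}
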